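# SHARP CONVERGENCE RATES OF A RELAXATION METHOD FOR A CLASS OF NONSMOOTH GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method solves a generalized Nash equilibrium problem with shared convex constraints by moving towards a regularized best response. Von Heusinger and Kanzow proved that its accumulation points are normalized equilibria, either under a gradient condition or if the regularized Nikaido-Isoda-function is convex in its first argument. They asked for a rate and for error bounds. We modify their line search and retain both results. Under their convexity hypothesis alone, with no differentiability, we then show that a unique normalized equilibrium exists, that the iterates converge to it, and that the merit function decreases like $O(1/k)$. This rate and a global error bound hold under a weaker condition, which is equivalent to uniform descent under all linear perturbations of the game. Under that condition, the rate is linear if the coupling between the players is Lipschitz. In the worst case, no stepsize rule for the relaxation iteration improves these rates beyond constants. We also show that linear convergence can fail even when both original hypotheses hold.

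**Key Words:** Generalized Nash equilibrium problem; Relaxation method; Regularized Nikaido-Isoda-function; Nonsmooth games; Error bound; Rate of convergence.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the players interact through their constraints as well as through their costs. We consider $N$ players, where player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$. The full vector is written $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Given $x^{-\nu}$, player $\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ subject to the shared constraint $x\in X$. The *Nikaido-Isoda-function* and its regularization with parameter $\alpha>0$ are

$$\Psi(x,u):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(u^\nu,x^{-\nu})\big],\qquad \Psi_\alpha(x,u):=\Psi(x,u)-\frac\alpha2\|x-u\|^2. \tag{1}$$

The following conditions are always in force.

**Assumption 1.1**

*(a) $X\subseteq\mathbb R^n$ is a nonempty closed convex set.*

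*(b) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuous, and convex in $x^\nu$.*

*(c) On every bounded set $K\subseteq X$, the functions $\Psi(\cdot,u)$, $u\in K$, have a common Lipschitz constant.*

Let $y_\alpha(x)$ be the unique maximizer of $\Psi_\alpha(x,\cdot)$ over $X$, and let $V_\alpha(x)$ be the maximal value. The points of $S:=\{x\in X\mid V_\alpha(x)=0\}$ are the *normalized Nash equilibria*. They solve the GNEP, and $S$ does not depend on $\alpha$, see [8]. The *relaxation method* is the iteration

$$x^{k+1}=x^k+t_kd(x^k),\qquad d(x):=y_\alpha(x)-x. \tag{2}$$

For $\alpha=0$ it goes back to Uryasev and Rubinstein [14], see also [11]. Von Heusinger and Kanzow [9] take $\alpha>0$ and find $t_k$ by an Armijo-type search on $V_\alpha$. Put

$$q(x,u):=\sum_{\nu=1}^N\big[\nabla\theta_\nu(x)-\nabla\theta_\nu(u^\nu,x^{-\nu})\big]^T(x-u).$$

Their Theorems 4.4 and 5.4 state that all accumulation points lie in $S$ under either of the following hypotheses.

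- **(D)** All $\theta_\nu$ are $C^1$, and $q(x,y_\alpha(x))>0$ for $x\in X\setminus S$.
- **(C)** On an open convex neighbourhood of $X$, the function $\Psi_\alpha(\cdot,u)$ is convex for each $u$ in that neighbourhood.

Both imply Assumption 1.1 (c). For (C), the reason is that locally uniformly bounded convex functions on an open set are locally uniformly Lipschitz. The two theorems give neither the existence of an accumulation point nor a rate. A linear rate and error bounds for $V_\alpha$ are posed as problems in [9, Section 7].

Much of the related work concerns equilibrium problems, where (2) is a descent method for the gap function of Mastroeni [13]. His error bound requires a strongly monotone bifunction and sufficiently weak regularization. Bigi, Castellani and Pappalardo [2] weaken the monotonicity needed for convergence by reducing $\alpha$. Bigi, Pappalardo and Passacantando [3] prove convergence of such methods for locally Lipschitz data. Alshahrani [1] obtains a linear rate for strongly monotone (mixed) variational inequalities when the underlying map is a contraction. He records a linear rate through a gap error bound as open for equilibrium problems.

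For games, Hofbauer and Sorin [10] prove exponential decay of the gap along the continuous-time best-response dynamics in the convex-concave zero-sum case. Ghosh [7] treats socially concave games, and shows that these dynamics can cycle in strongly monotone games. Latafat, Tatarenko and Bemporad [12] replace (2) by corrected iterations. One of them converges in monotone games, and another gives $V_\alpha(x^k)=o(1/k)$ under an additional linearization condition. Both require differentiable costs and Lipschitz coupling. We know of no earlier rate for (2) under (C) alone.

We use a line search that remembers its best trial point and needs no problem constants. Our results are as follows.

1. The conclusion of [9] remains valid under (D) and under (C) (Theorem 4.3).
2. We introduce a derivative-free condition, Assumption 3.1, which follows from (C) and from a uniform version of (D). It characterizes the games in which $d(x)$ decreases $V_\alpha$ at a fixed relative rate under all linear perturbations (Theorem 3.3). It implies existence and a global error bound (Theorem 3.5).
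3. Under Assumption 3.1, $V_\alpha(x^k)=O(1/k)$, and the rate is linear if the coupling is Lipschitz. Under (C), Hölder coupling gives the intermediate rates (Theorem 4.4).
4. If $X$ is compact and only $\Psi$ satisfies the condition, a variant with decreasing $\alpha$ drives the unregularized gap to zero like $O(1/\sqrt k)$ (Theorem 5.2).
5. These rates are optimal for iterations of the form (2) (Theorem 6.1). Even (C) and (D) together do not imply a linear rate (Example 6.2).

Section 2 collects basic estimates, and Section 3 discusses the main assumption. Section 4 contains the algorithm and the main theorem. Section 5 treats vanishing regularization, Section 6 gives the lower bounds, and Section 7 closes with some remarks.

Norms are Euclidean. Positive definite matrices need not be symmetric.

## 2 Basic Estimates for the Regularized Nikaido-Isoda-function

The mappings $y_\alpha$ and $V_\alpha$ are continuous, and $S$ is the set of fixed points of $y_\alpha$, see [8] or [9, Proposition 2.1]. Strong concavity of $\Psi_\alpha(x,\cdot)$ gives, for $x,u\in X$,

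$$\Psi_\alpha(x,u)\le V_\alpha(x)-\frac\alpha2\|u-y_\alpha(x)\|^2,\qquad\text{in particular}\qquad \frac\alpha2\|d(x)\|^2\le V_\alpha(x). \tag{3}$$

Call a convex set $K\subseteq X$ *admissible* for $x$ if it contains the segment $[x,y_\alpha(x)]$ and the image of this segment under $y_\alpha$. The set $X$ is always admissible. The points of a compact set $E\subseteq X$ have a common compact admissible set, namely $\operatorname{conv}(E'\cup y_\alpha(E'))$ with $E':=\operatorname{conv}(E\cup y_\alpha(E))$.

On a bounded set $K\subseteq X$, Assumption 1.1 (c) provides $L>0$ with

$$|\Psi_\alpha(x,u)-\Psi_\alpha(x',u)|\le L\|x-x'\|\qquad\forall x,x',u\in K. \tag{4}$$

**Proposition 2.1** *If $K$ is admissible for $x$ and (4) holds, then $V_\alpha(x)\le 2L^2/\alpha$.*

**Proof.** With $y=y_\alpha(x)$, we have $V_\alpha(x)=\Psi_\alpha(x,y)-\Psi_\alpha(y,y)\le L\|d(x)\|\le L\sqrt{2V_\alpha(x)/\alpha}$. □

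Faster rates will depend on the following optional condition, with $\rho\in[0,1]$ and $H>0$:

$$|\Psi_\alpha(x,u)-\Psi_\alpha(x',u)-\Psi_\alpha(x,u')+\Psi_\alpha(x',u')|\le H\|x-x'\|^\rho\|u-u'\|\qquad\forall x,x',u,u'\in K. \tag{5}$$

We speak of *Lipschitz coupling* if $\rho=1$, and of *Hölder coupling* otherwise. Summands of $\theta_\nu$ that depend only on $x^\nu$ cancel in (5). Hence (5) holds on bounded sets if $\theta_\nu(x)=h_\nu(x^\nu)+g_\nu(x)$ and $\nabla_{x^\nu}g_\nu$ is locally Hölder continuous with exponent $\rho$. The functions $h_\nu$ may be nonsmooth.

## 3 Main Assumption and its Consequences

Let $\kappa\in(0,1]$. A function $G$ of two vector arguments has *property* $(P_\kappa)$ on a convex set $K$ if

$$G\big(x+t(v-x),\,v+(1-\kappa)t(v-x)\big)\le(1-\kappa t)\,G(x,v) \tag{6}$$

for all $x,v\in K$ and $t\in[0,1/\kappa]$ with $v+(1-\kappa)t(v-x)\in K$. In words, let $x$ move towards $v$ while $v$ recedes at $1-\kappa$ times that speed. Then the quotient $G(x,v)/\|x-v\|$ does not increase.

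Naming the outer point $u$ and rescaling $t$, we obtain the equivalent form

$$G\big(x+t(u-x),u\big)\le\frac{1-t}{\omega}\,G\big(x,x+\omega(u-x)\big),\qquad\omega:=1-(1-\kappa)t, \tag{7}$$

for all $x,u\in K$ and $t\in[0,1]$. Indeed, (7) is (6) with $v=x+\omega(u-x)$ and parameter $t/\omega$. Note that $\kappa\le\omega\le1$ and $(1-t)/\omega=1-\kappa t/\omega\le1-\kappa t$.

**Assumption 3.1** *For some $\kappa\in(0,1]$, the function $\Psi_\alpha$ has property $(P_\kappa)$ on $X$.*

For differentiable $G$, the case $\kappa=1$ corresponds to the concavity-type condition of [2], and the excluded limit $\kappa=0$ to the gradient monotonicity of [13].

The next lemma is the basis of all our upper bounds. Part (a) says that the error along $d(x)$ is of second order in $t$, even if $V_\alpha$ is nonsmooth.

**Lemma 3.2** *Let $K$ be admissible for $x\in X$, and let $\Psi_\alpha$ have property $(P_\kappa)$ on $K$. Put $d:=d(x)$, and let $t\in[0,1]$.*

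*(a) If (4) holds and $\kappa t<1$, then*
$$V_\alpha(x+td)\le(1-\kappa t)V_\alpha(x)+\frac{L^2t^2}{2\alpha(1-\kappa t)}.$$

*(b) If (5) holds with $\rho=1$, then*
$$V_\alpha(x+td)\le(1-\kappa t)V_\alpha(x)+\frac{H^2t^2}{2\alpha}\|d\|^2.$$

*(c) If (5) holds and $\Psi_\alpha(\cdot,u)$ is convex on $K$ for all $u\in K$, then*
$$V_\alpha(x+td)\le(1-t)V_\alpha(x)+\frac{H^2t^2}{2\alpha}\|d\|^{2\rho}.$$

**Proof.** Write $V:=V_\alpha(x)$, $y:=y_\alpha(x)$, $z:=x+td$ and $u:=y_\alpha(z)$. The points $y,z,u$ lie in $K$.

(a) Define
$$v:=\frac{u+(1-\kappa)tx}{1+(1-\kappa)t}\in K,\qquad r:=\|v-y\|.$$
Then $u=v+(1-\kappa)t(v-x)$, and the point $x+t(v-x)\in K$ has distance $tr$ from $z$. Applying (4), (6) and (3) in turn gives
$$\begin{aligned}V_\alpha(z)=\Psi_\alpha(z,u)&\le\Psi_\alpha\big(x+t(v-x),u\big)+Ltr\\&\le(1-\kappa t)\Psi_\alpha(x,v)+Ltr\\&\le(1-\kappa t)\Big(V-\frac\alpha2r^2\Big)+Ltr.\end{aligned}$$
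Maximizing the last expression over $r$ proves (a).

(b) By (7), $\Psi_\alpha(z,y)\le\frac{1-t}\omega V\le(1-\kappa t)V$. With $r:=\|u-y\|$, it follows from (5) and (3) that
$$V_\alpha(z)\le\Psi_\alpha(z,y)+\Psi_\alpha(x,u)-\Psi_\alpha(x,y)+Ht\|d\|r\le(1-\kappa t)V-\frac\alpha2r^2+Ht\|d\|r.$$
Again maximize over $r$.

(c) Let $r:=\|u-y\|$. Since $\Psi_\alpha(y,y)=0$, condition (5) gives $\Psi_\alpha(y,u)-\Psi_\alpha(x,u)\le-V+H\|d\|^\rho r$. By convexity and (3),
$$V_\alpha(z)\le\Psi_\alpha(x,u)+t\big[\Psi_\alpha(y,u)-\Psi_\alpha(x,u)\big]\le(1-t)V-\frac\alpha2r^2+tH\|d\|^\rho r.$$
Maximizing over $r$ completes the proof. □

Assumption 3.1 is also necessary for descent of this kind, if the descent is to survive changes in the linear costs. For $p\in\mathbb R^n$, a superscript $p$ refers to the game with costs $\theta_\nu(x)+(p^\nu)^Tx^\nu$. Thus $\Psi^p_\alpha(x,u)=\Psi_\alpha(x,u)+p^T(x-u)$.

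**Theorem 3.3** *For $\kappa\in(0,1]$, the following statements are equivalent.*

*(a) Assumption 3.1 holds with this $\kappa$.*

*(b) For all $p\in\mathbb R^n$ and $x\in X$,*
$$\liminf_{t\downarrow0}\frac{V_\alpha^p(x+td^p(x))-V_\alpha^p(x)}t\le-\kappa V^p_\alpha(x).$$

*If all $\theta_\nu$ are $C^1$, they are also equivalent to*

*(c) $q(x,u)\ge\kappa\big(b(x,u)+\frac\alpha2\|x-u\|^2\big)$ for all $x,u\in X$, where*
$$b(x,u):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(u^\nu,x^{-\nu})-\nabla_{x^\nu}\theta_\nu(u^\nu,x^{-\nu})^T(x^\nu-u^\nu)\big]\ge0.$$

**Proof.** The function $p^T(x-u)$ satisfies (6) with equality. Hence (a) passes to every perturbed game, and Lemma 3.2 (a) yields (b).

Now consider the infinitesimal version of (6),
$$\liminf_{h\downarrow0}\frac{\Psi_\alpha(x+he,v+(1-\kappa)he)-\Psi_\alpha(x,v)}h\le-\kappa\Psi_\alpha(x,v),\qquad e:=v-x, \tag{8}$$
required for all $x,v\in X$ such that $v+(1-\kappa)he\in X$ for small $h>0$.

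Suppose (b) holds, and take such a pair. Let $p$ be a supergradient at $v$ of the finite concave function $\Psi_\alpha(x,\cdot)$. Then $v$ maximizes $\Psi_\alpha^p(x,\cdot)$, so $d^p(x)=e$. Moreover,
$$\Psi^p_\alpha(x+he,v+(1-\kappa)he)\le V^p_\alpha(x+he),$$
with equality at $h=0$. Thus (8) holds for $\Psi_\alpha^p$. Subtracting the linear term gives (8) for $\Psi_\alpha$.

Next we show that (8) implies (a). Fix $x,v\in X$ and $T\in(0,1/\kappa)$ with $v+(1-\kappa)Te\in X$. Put
$$x_t:=x+te,\qquad v_t:=v+(1-\kappa)te,\qquad\varphi(t):=\Psi_\alpha(x_t,v_t).$$
Since $v_t-x_t=(1-\kappa t)e$, inequality (8) at $(x_t,v_t)$ reads $(1-\kappa t)D_+\varphi(t)\le-\kappa\varphi(t)$ for $t\in[0,T)$, where $D_+$ is the lower right Dini derivative. The continuous function $\varphi(t)/(1-\kappa t)$ therefore has $D_+\le0$ on $[0,T)$, so it is nonincreasing. This is (6) at $T$. The case $T=1/\kappa$ follows by continuity. Hence (a), (b) and (8) are equivalent.

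In the $C^1$ case, (8) reads
$$\big(\nabla_x\Psi_\alpha+(1-\kappa)\nabla_u\Psi_\alpha\big)(x,v)^Te\le-\kappa\Psi_\alpha(x,v).$$
The pairs allowed in (8) include $(x,x+\lambda(u-x))$ for $x,u\in X$ and $0\le\lambda<1$. By continuity, (8) is equivalent to this inequality on all of $X\times X$. It becomes (c) on inserting the identities
$$q=-(\nabla_x\Psi_\alpha+\nabla_u\Psi_\alpha)^Te,\qquad b+\frac\alpha2\|e\|^2=\Psi_\alpha-\nabla_u\Psi_\alpha^Te.\qquad\square$$

Statement (c) is a uniform version of (D). The next result covers (C) and the criteria for (D) in [9, Corollaries 3.3 and 3.4], the latter on compact sets. For $C^2$ costs, let $B(x,u)$ be the matrix with blocks $\nabla^2_{x^\mu x^\nu}\theta_\nu(u^\nu,x^{-\nu})$.

**Proposition 3.4**

*(a) Let $\Psi(\cdot,u)-\frac m2\|\cdot\|^2$ be convex on $X$ for all $u\in X$, where $m\ge0$. Then $\Psi$ has property $(P_\kappa)$ for every $\kappa\in(0,1]$. If $m>0$, Assumption 3.1 holds with $\kappa=\min\{1,m/\alpha\}$. In particular, (C) implies it with $\kappa=1$.*

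*(b) Let the costs be $C^2$, and let $B(x,u)$ be positive definite for all $x,u\in X$. If $X$ is compact or the costs are quadratic, Assumption 3.1 holds for every $\alpha>0$.*

*(c) Assumption 3.1 persists, with the same $\kappa$, if we add costs that satisfy Assumption 1.1 and whose Nikaido-Isoda-function is convex in its first argument.*

**Proof.** (a) Take $G=\Psi$ in (7). The left side is at most $(1-t)\Psi(x,u)-\frac m2t(1-t)\|u-x\|^2$. The right side is at least $(1-t)\Psi(x,u)$, because $\Psi(x,\cdot)$ is concave and vanishes at $x$. For $G(x,u)=-\frac\alpha2\|x-u\|^2$, the left side exceeds the right side by exactly $\frac{\kappa\alpha}2t(1-t)\|u-x\|^2$. Hence the sum $\Psi_\alpha$ satisfies (7) if $\kappa\alpha\le m$. Under (C) we may take $m=\alpha$.

(b) With $e=u-x$, we have $q(x,u)=\int_0^1e^TB(x,x+se)e\,ds$. In both cases there are constants $m,\Lambda>0$ with $q\ge m\|e\|^2$ and $b\le\frac\Lambda2\|e\|^2$. Apply Theorem 3.3 with $\kappa=\min\{1,2m/(\Lambda+\alpha)\}$.

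(c) This follows from (a), since (6) is additive in $G$. □

Part (c) admits arbitrary finite convex own costs. It also admits arbitrary finite convex-concave transfers $f(x^\nu,x^\mu)$, added to $\theta_\nu$ and subtracted from $\theta_\mu$.

We now prove the error bound, using the penalization argument familiar from Ekeland's principle [5].

**Theorem 3.5** *Under Assumption 3.1, the set $S$ is nonempty and compact, and*
$$\operatorname{dist}(x,S)^2\le\frac8{\alpha\kappa^2}V_\alpha(x)\qquad\forall x\in X. \tag{9}$$
*The set $S$ is a singleton in each of the following cases: all $\theta_\nu$ are $C^1$; (5) holds with $\rho=1$ on $\operatorname{conv}S$; or $\Psi_\alpha(\cdot,u)$ is convex on $X$ for all $u\in X$.*

**Proof.** Fix $x\in X$ and $0<\lambda<\kappa\sqrt{\alpha/8}$. The continuous coercive function $\sqrt{V_\alpha}+\lambda\|\cdot-x\|$ has a minimizer $z$ on $X$. Suppose that $V_\alpha(z)>0$. By Lemma 3.2 (a) and (3), passing from $z$ to $z+td(z)$ changes this function by at most
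$$t\Big(-\frac\kappa2+\lambda\sqrt{2/\alpha}\Big)\sqrt{V_\alpha(z)}+O(t^2).$$
This is negative for small $t>0$, a contradiction. Hence $z\in S$, and comparison with $x$ gives $\lambda\|z-x\|\le\sqrt{V_\alpha(x)}$. Letting $\lambda$ increase to its bound proves (9).

Now let $x,u\in S$, and put $z:=x+t(u-x)$ with $0\le t<1$. By (3), $\Psi_\alpha(x,v)\le-\frac\alpha2\|v-x\|^2$ for all $v\in X$, and $\Psi_\alpha(u,z)\le0$. Therefore (7) and $\omega\ge\kappa$ give
$$\Psi_\alpha(z,u)+\Psi_\alpha(u,z)\le\Psi_\alpha(z,u)\le-\frac{\alpha\kappa}2\|x-u\|\,\|z-u\|. \tag{10}$$
Let $L_u$ be a constant for (4) on the points of $X$ within distance one of $u$. Taking $t$ close to $1$ shows that $\|x-u\|\le2L_u/(\alpha\kappa)$. With $u$ fixed, this proves that the closed set $S$ is bounded.

In the first two listed cases, the left side of (10) is $o(\|z-u\|)$ as $t\uparrow1$. For $C^1$ costs, this holds because $\nabla_x\Psi_\alpha+\nabla_u\Psi_\alpha$ vanishes on the diagonal. Under (5), the absolute value of the left side is at most $H\|z-u\|^2$. In both cases $x=u$. In the convex case, the midpoint $z$ satisfies
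$$0=\Psi_\alpha(z,z)\le\tfrac12\Psi_\alpha(x,z)+\tfrac12\Psi_\alpha(u,z)\le-\tfrac\alpha8\|x-u\|^2,$$
so again $x=u$. □

## 4 Algorithm and Rates of Convergence

Lemma 3.2 suggests the test $V_\alpha(x+td)\le(1-\sigma t)V_\alpha(x)$. It guarantees success only for $\sigma<\kappa$, however, and $\kappa$ is usually unknown. We therefore apply the test to the best value found so far.

**Algorithm 4.1** *(Relaxation method with best-trial line search)*

*(S.0) Select $x^0\in X$ and $\beta,\sigma\in(0,1)$. Put $k:=0$.*

*(S.1) If $V_\alpha(x^k)=0$, stop.*

*(S.2) Put $d^k:=y_\alpha(x^k)-x^k$.*

*(S.3) Find the smallest integer $l\ge0$ with*
$$\min_{0\le j\le l}V_\alpha(x^k+\beta^jd^k)\le(1-\sigma\beta^l)V_\alpha(x^k),$$
*and let $t_k=\beta^j$ attain this minimum.*

*(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).*

The iterates lie in $X$ by convexity. From now on, $\eta:=\beta\min\{\sigma,\frac12\}$.

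**Lemma 4.2** *Let $V:=V_\alpha(x^k)>0$.*

*(a) If $\delta:=V-V_\alpha(x^k+\beta^id^k)>0$ for some $i\ge0$, then (S.3) is finite and*
$$V-V_\alpha(x^{k+1})\ge\min\{\delta,\sigma\beta^iV\}.$$

*(b) Let $\kappa,\tau\in(0,1]$, and suppose that $V_\alpha(x^k+td^k)\le(1-\kappa t/2)V$ for all $t\in[0,\tau]$. Then*
$$V_\alpha(x^{k+1})\le(1-\eta\kappa\tau)V,$$
*and (S.3) ends with $\beta^l\ge\beta^2\kappa\tau/2$.*

**Proof.** (a) Every $l\ge i$ with $\sigma\beta^lV\le\delta$ passes the test. If the search ends with $l\ge i$, the decrease is at least $\delta$. Otherwise it is at least $\sigma\beta^lV\ge\sigma\beta^iV$.

(b) Choose $i$ with $\beta\tau<\beta^i\le\tau$. Then $\delta\ge\beta\kappa\tau V/2$, and (a) gives the decrease. The first $l$ with $\beta^l\le\beta\kappa\tau/2$ exceeds $i$ and passes the test. This gives the last claim. □

We first recover the conclusion of [9].

**Theorem 4.3** *Suppose that for each $x\in X\setminus S$ there is an $i\ge0$ with $V_\alpha(x+\beta^id(x))<V_\alpha(x)$. This holds under (D), under (C), and under Assumption 3.1. Then Algorithm 4.1 is well-defined, and all accumulation points of its iterates lie in $S$.*

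**Proof.** Under (D), we have $\nabla V_\alpha(x)^Td(x)<0$ on $X\setminus S$ by [9, Lemma 4.2]. The other two cases follow from Proposition 3.4 (a) and Lemma 3.2 (a). The algorithm is well-defined by Lemma 4.2 (a).

Suppose a subsequence converges to some $x^*\notin S$, and take the index $i$ belonging to $x^*$. By continuity of $V_\alpha$ and $d$, the decrease guaranteed by Lemma 4.2 (a) is eventually bounded away from zero along this subsequence. This is impossible, since $V_\alpha(x^k)$ is nonincreasing and nonnegative. □

Under Assumption 3.1, the level set $\{x\in X\mid V_\alpha(x)\le V_\alpha(x^0)\}$ is compact by Theorem 3.5. Fix a compact set $K$ that is admissible for all its points, and let $L$ satisfy (4) on $K$. If $X$ is compact, one can take $K=X$. The following is our main result.

**Theorem 4.4** *Let Assumption 3.1 hold. Then the iterates $x^k$, $k\ge1$, of Algorithm 4.1 have the following properties.*

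*(a) With no further hypothesis,*
$$V_\alpha(x^k)\le\frac{4L^2}{\eta\,\alpha\kappa^2\,k},\qquad\operatorname{dist}(x^k,S)^2\le\frac{32L^2}{\eta\,\alpha^2\kappa^4\,k}.$$

*(b) If (5) holds on $K$ with $\rho=1$ and (without loss of generality) $H\ge\alpha$, then*
$$V_\alpha(x^k)\le\Big(1-\frac{\eta\kappa^2\alpha^2}{2H^2}\Big)V_\alpha(x^{k-1}).$$

*(c) If $\Psi_\alpha(\cdot,u)$ is convex on $X$ for all $u\in X$, and (5) holds on $K$ with $\rho\in[0,1)$, then*
$$V_\alpha(x^k)\le\frac\alpha2\Big(\frac c{(1-\rho)\eta k}\Big)^{\frac1{1-\rho}},\qquad c:=\max\Big\{\frac{2H^2}{\alpha^2},\Big(\frac{2V_\alpha(x^0)}\alpha\Big)^{1-\rho}\Big\}.$$

*Under (C), for $C^1$ costs, and in cases (b) and (c), the normalized equilibrium is unique, and the entire sequence converges to it or stops there. In case (b), this convergence is R-linear.*

**Proof.** Write $V_k:=V_\alpha(x^k)$. We may assume that the values considered are positive.

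(a) Put $\tau_k:=\kappa\alpha V_k/(4L^2)$. Proposition 2.1 gives $\tau_k\le1/2$. For $t\le\tau_k$, the error term in Lemma 3.2 (a) is at most $L^2t^2/\alpha\le\kappa tV_k/4$. Lemma 4.2 (b) therefore yields
$$V_{k+1}\le(1-aV_k)V_k,\qquad a:=\frac{\eta\alpha\kappa^2}{4L^2}.$$
As in the analysis of the Frank-Wolfe method [6], it follows that $1/V_{k+1}\ge1/V_k+a$. Hence $V_k\le1/(ak)$. The second bound follows from (9).

(b) By (3), the error term in Lemma 3.2 (b) is at most $H^2t^2V_k/\alpha^2$. Apply Lemma 4.2 (b) with $\tau=\kappa\alpha^2/(2H^2)$.

(c) Put $W_k:=2V_k/\alpha$, $\gamma:=1-\rho$ and $\tau_k:=W_k^\gamma/c\le1$. By (3), $\|d^k\|^2\le W_k$. So for $t\le\tau_k$, the error term in Lemma 3.2 (c) is at most $tV_k/2$. Lemma 4.2 (b) with $\kappa=1$ gives $W_{k+1}\le(1-\eta\tau_k)W_k$. Since $(1-s)^{-\gamma}\ge1+\gamma s$ on $[0,1)$, we obtain
$$W_{k+1}^{-\gamma}\ge W_k^{-\gamma}+\gamma\eta/c.$$
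Summation proves (c).

The final statements follow from Theorem 3.5, because $\operatorname{conv}S\subseteq K$. □

In particular, hypothesis (C) of [9] suffices for existence, uniqueness, $V_\alpha(x^k)=O(1/k)$ and $\|x^k-x^*\|=O(1/\sqrt k)$. By Lemma 4.2 (b), reaching $V_\alpha\le\varepsilon$ requires $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations of $y_\alpha$ in case (a), and $O(\log\varepsilon^{-1})$ in case (b).

**Remark 4.5** The experiments in [9] use the largest $t=\beta^l$ with
$$V_\alpha(x+td)\le V_\alpha(x)-\sigma t^2\|d\|^2. \tag{11}$$
Theorem 4.4 (b) holds for this rule too, with a different ratio. To see this, put $V:=V_\alpha(x)$ and $C:=\sigma+H^2/(2\alpha)$. By Lemma 3.2 (b), every $t\le\min\{1,\kappa V/(C\|d\|^2)\}$ satisfies (11).

If $\|d\|^2\le\kappa V/(2C)$, then $t=1$ is accepted, and the new value is at most $(1-\kappa/2)V$. Otherwise, (3) shows that the accepted step is at least $\bar t:=\beta\min\{1,\kappa\alpha/(2C)\}$. The new value is then at most $(1-\sigma\bar t^{\,2}\kappa/(2C))V$.

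The square on $\|d\|$ in (11), which is absent from the basic rule of [9], matters. Take $\theta_\nu=\frac12x_\nu^2$ and $X=\mathbb R^2$. Then $V_\alpha(x)=\|x\|^2/(2+2\alpha)$ and $d(x)=-x/(1+\alpha)$. The rule without the square forces $t_k\le\|x^k\|/(\sigma(1+\alpha))$, so $\|x^{k+1}\|/\|x^k\|\to1$.

We can now prove a linear rate under the local criterion of [9, Theorem 3.2].

**Corollary 4.6** *Let (D) hold with $C^2$ costs. Let $\{x^k\}$ be an infinite sequence generated by Algorithm 4.1 or by rule (11). Suppose that it has an accumulation point $x^*$ at which $B(x^*,x^*)$ is positive definite. Then $x^k\to x^*$ R-linearly, and $V_\alpha(x^k)\to0$ Q-linearly.*

**Proof.** We have $x^*\in S$ by Theorem 4.3 or by [9, Theorem 4.4 and Remark 4.5]. Let $K$ be the intersection of $X$ with a small closed ball around $x^*$. Proposition 3.4 (b), applied with $K$ in place of $X$, gives $(P_\kappa)$ on $K$. Condition (5) holds there with $\rho=1$. Since $y_\alpha$ is continuous and fixes $x^*$, there is a neighbourhood $U$ of $x^*$ such that $K$ is admissible for all points of $X\cap U$.

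The proofs of Theorem 4.4 (b) and Remark 4.5 now give $\vartheta<1$ with $V_\alpha(x^{k+1})\le\vartheta V_\alpha(x^k)$ whenever $x^k\in U$. By (3), the total length of any run of consecutive steps taken from points of $U$, beginning at $x^k$, is at most
$$\frac{\sqrt{2V_\alpha(x^k)/\alpha}}{1-\sqrt\vartheta}.$$
This bound tends to zero as $x^k\to x^*$. Hence, once an iterate is close enough to $x^*$, all later iterates remain in $U$. The same bound then estimates $\|x^k-x^*\|$, and both claims follow. □

## 5 Analysis with Vanishing Regularization

Assumption 3.1 contains a strong monotonicity requirement. On compact sets this can be removed by reducing $\alpha$, an idea used in [15, 2, 3]. For smooth monotone variational inequalities, Chen and Mazumdar [4] obtain a comparable rate for a generalized Frank-Wolfe method.

In this section, $X$ has diameter at most $D>0$, and $L$ is a common Lipschitz constant on $X$ of the unregularized functions $\Psi(\cdot,u)$, $u\in X$. The gap $V_0(x):=\max_{u\in X}\Psi(x,u)$ satisfies
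$$V_\alpha\le V_0\le V_\alpha+\tfrac12\alpha D^2,\qquad V_0\le LD. \tag{12}$$

**Algorithm 5.1** *Run Algorithm 4.1, beginning with an $\alpha>0$ for which $V_0(x^0)\le5\alpha D^2$. Replace (S.1) by the following instruction: as long as $V_\alpha(x^k)\le2\alpha D^2$, halve $\alpha$.*

If this loop does not end, then $V_0(x^k)=0$ by (12), so $x^k\in S$.

**Theorem 5.2** *Let $X$, $D$ and $L$ be as above, and let $\Psi$ have property $(P_\kappa)$ on $X$. This holds with $\kappa=1$ if $\Psi$ is convex in its first argument. Then the iterates of Algorithm 5.1 satisfy*
$$V_0(x^k)\le\frac{15LD}{\kappa\sqrt{\eta k}},\qquad k\ge1.$$

**Proof.** Consider a step from $x$ with parameter $\alpha$. Then $V:=V_\alpha(x)>2\alpha D^2$, so $\alpha D<L/2$ by (12). Hence (4) holds on $X$ with the constant $L':=3L/2$.

The regularization term violates (6) by $\frac\alpha2\kappa t(1-\kappa t)\|v-x\|^2\le\kappa tV/4$. Carrying this term through the proof of Lemma 3.2 (a) gives
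$$V_\alpha(x+td(x))\le\Big(1-\frac{3\kappa t}4\Big)V+\frac{L'^2t^2}{2\alpha(1-\kappa t)}.$$
Put $\tau:=\kappa\alpha V/(4L'^2)$, which is at most $1/2$ by Proposition 2.1. For $t\le\tau$, the right side is at most $(1-\kappa t/2)V$. By Lemma 4.2 (b), the step increases $1/V_\alpha$ by at least $\eta\alpha\kappa^2/(9L^2)$.

Steps are taken only while $1/V_\alpha<1/(2\alpha D^2)$. The number of steps with this $\alpha$ is therefore at most
$$1+\frac{9L^2}{2\eta\kappa^2\alpha^2D^2}\le\frac{5L^2}{\eta\kappa^2\alpha^2D^2}.$$
Now let $\alpha$ be the parameter of the step that produced $x^k$. Summing over the values $\alpha,2\alpha,4\alpha,\dots$ gives
$$k\le\frac{20L^2}{3\eta\kappa^2\alpha^2D^2}.$$

Let $\bar x$ be the iterate at which the parameter first took the value $\alpha$. Then $V_0(\bar x)\le5\alpha D^2$. This holds either by the initial choice, or by (12) and $V_{2\alpha}(\bar x)\le4\alpha D^2$. Since $V_\alpha(x^k)\le V_\alpha(\bar x)\le V_0(\bar x)$, we get $V_0(x^k)\le\frac{11}2\alpha D^2$. Eliminating $\alpha$ proves the claim, because $\frac{11}2\sqrt{20/3}<15$. □

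## 6 Lower Bounds and Examples

A *relaxation sequence* is any sequence in $X$ of the form (2), with arbitrary real stepsizes. Exact line search is included. We use a standard rotational game, restricted to a disc:
$$\theta_1=\tfrac\mu2x_1^2+Mx_1x_2,\qquad\theta_2=\tfrac\mu2x_2^2-Mx_1x_2,\qquad X=\{x\in\mathbb R^2\mid\|x\|\le R\}, \tag{13}$$
where $\mu\ge0$ and $M,R>0$.

**Theorem 6.1** *Let $\alpha>0$, $\kappa\in(0,1]$, and let $k\ge3/\kappa^2$ be an integer. In each of (a)–(c), there are a game (13) satisfying Assumption 3.1 with this $\kappa$ and a starting point such that every relaxation sequence obeys the stated bound.*

*(a) Given $L>0$: condition (4) holds on $X$, and*
$$V_\alpha(x^k)\ge\frac{L^2}{32\alpha\kappa^2k}.$$

*(b) Given $H\ge4\alpha$: condition (5) holds on $X$ with $\rho=1$, and*
$$V_\alpha(x^j)\ge\Big(1-\frac{4\kappa^2\alpha^2}{H^2}\Big)^jV_\alpha(x^0)>0\qquad\forall j\ge0.$$

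*(c) Given $H>0$, $\rho\in[0,1)$ and $\kappa=1$: conditions (C) and (5) hold, and*
$$V_\alpha(x^k)\ge\frac\alpha{32}\Big(\frac{H^2}{4\alpha^2k}\Big)^{\frac1{1-\rho}}.$$

*Furthermore:*

*(d) Given $L,D>0$, there are a game (13) satisfying the hypotheses of Theorem 5.2 with $\kappa=1$ and a starting point such that every relaxation sequence has $V_0(x^j)\ge LD/(2\sqrt{j+1})$ for all $j\ge0$. This remains true if $\alpha>0$ is chosen anew at each step.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Then
$$\Psi_\alpha(x,u)=\frac{\mu-\alpha}2|x|^2+\big\langle(\alpha+iM)x,u\big\rangle-\frac{\mu+\alpha}2|u|^2.$$
Thus $y_\alpha(x)$ is the projection of $(\alpha+iM)x/(\alpha+\mu)$ onto $X$. Put $Q:=\sqrt{\alpha^2+M^2}$ and $r_0:=R(\alpha+\mu)/Q$. The projection is inactive when $r:=|x|\le r_0$.

Rotate so that $x=(r,0)$ with $r>0$. Then $y_\alpha(x)=(y_1,y_2)$ has $y_2>0$ and $y_1/y_2=\alpha/M$. The distance $\delta(r)$ from the origin to the line through $x$ and $y_\alpha(x)$ satisfies
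$$\frac1{\delta(r)^2}=\frac1{r^2}+\Big(\frac1{y_2}-\frac\alpha{Mr}\Big)^2=\begin{cases}\dfrac{1+\mu^2/M^2}{r^2},&r\le r_0,\\[2mm]\dfrac1{r^2}+\dfrac1{M^2}\Big(\dfrac QR-\dfrac\alpha r\Big)^2,&r\ge r_0.\end{cases} \tag{14}$$
The derivative of the second expression with respect to $1/r$ is $2QM^{-2}(Q/r-\alpha/R)>0$. Hence $\delta$ is increasing on $(0,R]$. Every relaxation sequence satisfies $|x^{j+1}|\ge\delta(|x^j|)$.

For (a)–(c), take $\mu:=\kappa\alpha$ and $M\ge\sqrt3\,\alpha$. Assumption 3.1 holds by Proposition 3.4 (a), and (C) holds if $\kappa=1$. We have $r_0\le R$, $Q^2\le\frac43M^2$ and $\alpha+Q\le2M$. Consequently, (4) holds with $L=2MR$, and (5) holds with $H=2M(2R)^{1-\rho}$.

The function $V_\alpha$ depends only on $r$. For $r\le r_0$, it equals $(\mu^2+M^2)r^2/(2\alpha+2\mu)$. For $r>r_0$, its derivative is $(\mu-\alpha)r+QR>0$. Start with $|x^0|=r_0$. Induction with (14) gives $|x^j|^2\ge r_0^2(1+\mu^2/M^2)^{-j}$. Therefore
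$$V_\alpha(x^j)\ge\Big(1+\frac{\mu^2}{M^2}\Big)^{-j}V_\alpha(x^0),\qquad V_\alpha(x^0)=\frac{(\mu^2+M^2)(\alpha+\mu)R^2}{2Q^2}\ge\frac38\alpha R^2.$$
The choice $M=H/2$ proves (b). The choice $M=\mu\sqrt k$ gives $V_\alpha(x^k)\ge\alpha R^2/8$, since $(1+1/k)^k<3$. Statements (a) and (c) follow on choosing $R$ so that $2MR=L$ and $2M(2R)^{1-\rho}=H$, respectively.

For (d), take $\mu=0$, $R=D/2$, $M=L/R$ and $|x^0|=R$. Then $\Psi$ is bilinear and $V_0(x)=L|x|$. For $r_0\le r\le R$, we have
$$0\le\frac QR-\frac\alpha r\le\frac{Q-\alpha}R\le\frac MR.$$
So (14) gives $\delta(r)^{-2}\le r^{-2}+R^{-2}$ in both cases and for every $\alpha$. Hence $|x^j|\ge R/\sqrt{j+1}$. □

In (a) and (c), the game depends on $k$. The following single game shows that the hypotheses of [9] do not guarantee a linear rate for any stepsize rule.

**Example 6.2** Fix $\alpha>0$. Put $\mu:=\alpha+2$, $X:=\mathbb R^2$ and
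$$\theta_1=-\theta_2=f,\qquad f(x):=\tfrac\mu2(x_1^2-x_2^2)+g(x),\qquad g(x):=-x_1x_2\log\|x\|,\quad g(0):=0.$$
The function $g$ is $C^1$ and symmetric in $x_1,x_2$. For $x\ne0$,
$$\partial_1g=-x_2\log\|x\|-\frac{x_1^2x_2}{\|x\|^2},\qquad|\partial_1^2g|=\frac{|x_1x_2|(x_1^2+3x_2^2)}{\|x\|^4}\le\frac32.$$
Since $\Psi(x,u)=f(x_1,u_2)-f(u_1,x_2)$, Assumption 1.1 and (C) hold. So does (D), by Theorem 3.3 (c). The unique normalized equilibrium is $0$.

Let $r:=\|x\|\to0$, and put $\ell:=-\log r$ and $y:=y_\alpha(x)$. The optimality conditions for $y$ give
$$(\mu+\alpha)y_1=-x_2\ell_1+O(r),\qquad(\mu+\alpha)y_2=x_1\ell_2+O(r).$$
Here $\ell_1:=-\log\|(y_1,x_2)\|$ and $\ell_2:=-\log\|(x_1,y_2)\|$, and a product is read as zero if its first factor vanishes. Since $y\to0$, for small $r$ we have
$$0\le|x_2|\ell_1\le|x_2|\log(1/|x_2|)\le|x_2|\ell+r,$$
and likewise for $|x_1|\ell_2$. Thus $\|y\|=O(r\ell)$, which in turn gives $\ell_1,\ell_2\ge\ell-O(\log\ell)$. Altogether,
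$$(\mu+\alpha)\,d(x)=\ell\,(-x_2,x_1)+O(r\log\ell).$$

The angle between $x$ and $d(x)$ therefore tends to $\pi/2$, and $\min_t\|x+td(x)\|/\|x\|\to1$. In particular, no step from a sufficiently small $x\ne0$ reaches the solution. Every relaxation sequence of nonzero points that converges to $0$ has $\liminf\|x^{k+1}\|/\|x^k\|\ge1$. So it does not converge R-linearly, and by (9) neither does $V_\alpha(x^k)$. ◊

## 7 Final Remarks

Under Assumption 3.1, the function $\sqrt{V_\alpha}$ is a global error bound, and the worst-case rate of the relaxation method is of order $1/k$. With Lipschitz coupling the rate is linear, and without it a linear rate can fail. This answers both questions of [9] for this class of games, which contains all games satisfying (C).

The proofs of (9) and of the rates in Theorems 4.4 and 5.2 make no use of the sum structure in (1). Besides the stated hypotheses, they need only that $\Psi$ is continuous, vanishes on the diagonal, is concave in its second argument, and satisfies Assumption 1.1 (c). They therefore apply to equilibrium problems with bifunction $-\Psi$. Under Assumption 3.1 and Lipschitz coupling, this gives a linear rate of the kind asked for in [1].

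Three limitations remain. We obtain no rate under (D) alone. If $S$ is not a singleton, Theorem 4.4 (a) gives convergence only to the set $S$. Finally, the lower bounds concern iterations of the form (2), and say nothing about methods that leave the relaxation direction, such as those of [12].
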